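\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Determinantal sampling and stratification:\\ a sharp variance comparison on general spaces}
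\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Determinantal point processes (DPPs) have been designed to improve on independent sampling on cubes, manifolds, point clouds and networks. We determine how far this approach can go. Given any projection DPP with $n$ points on any Polish space, and any integer $k\ge n$, we construct a partition into at most $k$ strata with the following property. Drawing one point independently from each stratum gives an unbiased estimator whose variance is at most $Cn/(k-n+1)$ times that of the DPP, \emph{for all square-integrable functions at once}. The constant $C$ is universal, and the dependence on $n$ and $k$ is optimal throughout the range. The same holds for every negatively correlated sampler of fixed size and, when $k\ge n+3$, for every DPP with a Hermitian kernel and expected size $n$. On a finite dataset the strata are found in polynomial time, and each sample then costs $O(k)$ operations.

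Hermitian DPPs and stratified samplers therefore have the same minimax exponent on every function class. On $m$-dimensional data, no linear statistic of a Hermitian DPP improves on the rate $n^{-1/2-1/m}$, even over affine functions. Symmetry of the kernel is essential: on a nonatomic space, non-Hermitian DPPs can imitate any sampler of fixed size. The main tool is a partition theorem for reversible Markov kernels, proved by a local search for clusters under a log-determinant barrier.
\end{abstract}

\tableofcontents

\section{Introduction}

Minibatches, coresets and quadrature rules replace an average over a large space by a weighted sum over a few random points. When evaluations are costly, it pays to make these points avoid one another. The classical way to do so is to cut the space into strata and draw one point from each. A more recent way is to use a determinantal point process, in which all the points interact through a kernel. This paper compares the two.

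Let $\mu$ be a probability measure on a Polish space $\X$, for instance the empirical measure of a dataset. Suppose a random sample $\cS$ has on average $p(x)\mu(\d x)$ points in $\d x$, with $p>0$. Then
\begin{equation}\label{eq:HT}
\widehat{\mathcal L}(f):=\sum_{x\in\cS}\frac{f(x)}{p(x)}
\end{equation}
is an unbiased estimator of $\int f\,\d\mu$. The sampler is usually fixed before $f$ is known. In stochastic gradient descent, for example, one sampler has to serve the gradients at all parameter values. Its quality is thus described by the whole quadratic form $f\mapsto\var[\widehat{\mathcal L}(f)]$. We ask how small repulsion can make this form.

\subsection{Repulsive sampling: background}

\paragraph{Determinantal samplers.}
A DPP with kernel $\K$ is a point process whose correlation functions, with respect to a reference measure, are $\det[\K(x_i,x_j)]$. We call it \emph{Hermitian} if
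\[
\K(x,y)=\sum_j\lambda_j\phi_j(x)\overline{\phi_j(y)},\qquad 0\le\lambda_j\le1,\qquad \sum_j\lambda_j<\infty,
\]
with orthonormal $\phi_j$. If $n$ of the $\lambda_j$ equal one and the rest vanish, it is a \emph{projection DPP} and has exactly $n$ points~\cite{HKPV}.

\paragraph{Known rates.}
Independent sampling has root mean square error (RMSE) of order $n^{-1/2}$. Bardenet and Hardy~\cite{BH} obtained $n^{-1/2-1/(2m)}$ on the $m$-dimensional cube with orthogonal polynomial kernels, which were later used for minibatches and coresets~\cite{BGL,BGST}. Tran, Gupta and Ghosh~\cite{TGG} took the subject to general spaces. They bound the variance for kernels built from eigenfunctions of Markov generators, and obtain the same exponent on manifolds and point clouds of intrinsic dimension $m$. Bergman-type kernels reach $n^{-1/2-1/m}$ on complex and symplectic manifolds~\cite{LB,Kor}, and wavelet kernels on manifolds and geometric graphs adapt to the regularity of the integrand~\cite{GTG}. Each of these works analyses a particular family of kernels.

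\paragraph{Stratified samplers.}
Stratification gives the rate $n^{-1/2-1/m}$ for Lipschitz functions on the cube~\cite{Haber1}, and on metric spaces that can be cut into cells of small diameter~\cite{BCCGT}. A sampler with one independent point per stratum is the simplest projection DPP: its eigenfunctions have disjoint supports. It appears to need a geometry and a class of integrands to guide the choice of cells, whereas a DPP needs only a kernel. Generality of this kind is a principal motivation for determinantal sampling in~\cite{TGG}. This leads to our question. Is there a space, and a class of integrands, on which some DPP has a better rate than every stratified sampler?

\subsection{Our contributions: comparison, limits, and design}

\paragraph{A comparison theorem.}
For Hermitian kernels the answer is no, and the comparison holds function by function. Theorem~\ref{thm:main} associates to every projection DPP $\cS$ with $n$ points, and every $k\ge n$, a stratified sampler $\cT$ with at most $k$ points such that
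\begin{equation}\label{eq:intro}
\var[\cT(f)]\le C\,\frac{n}{k-n+1}\,\var[\cS(f)]\qquad\text{for every } f.
\end{equation}
There is no assumption on the space, on the kernel, or on the smoothness of $f$. With $(1+\eps)n$ strata the loss is $O(1/\eps)$, and with $O(n)$ strata there is no loss at all. The factor $n/(k-n+1)$ is optimal for every pair $(n,k)$. The proof uses only second moments, so it covers all negatively correlated designs of fixed size.

\paragraph{Rates and kernel design.}
Every variance bound for the estimator \eqref{eq:HT} under a Hermitian DPP is therefore also attained, up to a constant, by a sampler that costs $O(n)$ per draw. Conversely, every lower bound for stratification applies to all Hermitian DPPs. In this way we show that $n^{-1/2-1/m}$ is the best rate they can have on $m$-dimensional data, however smooth the integrands (Corollary~\ref{cor:saturation}). We also show that a sampler competitive with the best DPP for a given dataset, function class and inclusion probabilities can be obtained by rounding a convex program (Corollary~\ref{cor:design}).

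\paragraph{Non-Hermitian kernels.}
Without symmetry the situation is the opposite. On a nonatomic space, every sampler of fixed size can be imitated by a DPP, to any accuracy on any compact class of integrands (Theorem~\ref{thm:nonhermitian}). Such DPPs pass the barrier $n^{-1/2-1/m}$, although high accuracy forces the kernel to have large rank.

\paragraph{Partitions from Markov kernels.}
We deduce \eqref{eq:intro} from Theorem~\ref{thm:partition}, which turns a reversible Markov kernel into a partition satisfying a Poincar\'e inequality. For a single function, or on average over a prescribed distribution of functions, finding the strata is a clustering problem. The closest earlier ideas come from that subject: the rounding of fractional medians by Lin and Vitter~\cite{LV}, and local search for facility location~\cite{KPR}. These control one scalar cost, whereas we need an inequality between quadratic forms. Known graph decompositions control the conductance~\cite{OGT} or the resistance diameter~\cite{AALO} of the parts. To our knowledge, they do not give such an inequality with a universal constant.

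\paragraph{Scope.}
Our results concern estimators of the form \eqref{eq:HT}. They do not restrict rules whose weights depend on the whole sample, such as interpolation-based DPP quadrature~\cite{BBC,GBV}. Our strata need not have equal measure. The universal constant that we obtain is large, and we have not tried to optimize it.

\subsection{Structure of the paper}

Section~\ref{sec:results} contains the statements. Section~\ref{sec:cost} accounts for the cost of building and using the strata, and Section~\ref{sec:ideas} explains the argument. Appendix~\ref{app:background} records the variance identities that we need. Full proofs are in Appendices~\ref{app:main}--\ref{app:nonhermitian}.

\section{Main results}\label{sec:results}

\subsection{Stratification matches every repulsive sampler}\label{sec:main}

All sets and functions are Borel, and all integrands are real. A \emph{sampler} is a random finite list $\cS=(X_1,X_2,\dots)$ of points of $\X$ whose length has finite variance. We write $\cS(f):=\sum_if(X_i)$ and
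\[
\rho(A):=\E\sum_i\mathbf 1_A(X_i),\qquad
\rho_2(A\times B):=\E\sum_{i\ne j}\mathbf 1_A(X_i)\mathbf 1_B(X_j),\qquad
\gamma:=\rho\otimes\rho-\rho_2 .
\]
The measure $\rho$ is the \emph{intensity}, and $n:=\rho(\X)$ is the expected size. We always assume $n\ge1$. When $\rho=p\mu$, the estimator \eqref{eq:HT} is $\cS(f/p)$.

\begin{definition}[Repulsive sampler]
A sampler is \emph{repulsive} if $\gamma\ge0$ and $\gamma(A\times\X)\le\rho(A)$ for every $A$.
\end{definition}

The first condition is pairwise negative correlation, known in survey sampling as the Sen--Yates--Grundy condition~\cite{YG}. The second says that the number of points in $A$ is nonnegatively correlated with the total number, so it is automatic when the size is fixed. All Hermitian DPPs are repulsive (Appendix~\ref{app:background}). So are all strongly Rayleigh designs of fixed size, which include volume sampling and conditional Poisson sampling~\cite{BBL,BJ}.

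Partitions are finite, and null sets are ignored. For a partition $\cB$ of $\X$, draw independent points $Y_B$ with laws $\rho|_B/\rho(B)$ and set
\[
\cT_{\cB}(f):=\sum_{B\in\cB}\rho(B)f(Y_B).
\]
Both $\cS(f)$ and $\cT_{\cB}(f)$ have mean $\int f\,\d\rho$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds.
\begin{enumerate}
\item[(i)] Let $\cS$ be a repulsive sampler with intensity $\rho$ and expected size $n$. Let $k$ be an integer, with $k\ge n$ if $\cS$ has fixed size and $k\ge n+3$ otherwise. There is a partition $\cB$ into at most $k$ strata such that
\[
\var[\cT_{\cB}(f)]\le C\,\frac{n}{k-n+1}\,\var[\cS(f)]\qquad\text{for every } f\in L^2(\rho).
\]
Each stratum is a single point or has $\rho$-measure at most $4$.
\item[(ii)] For all integers $k\ge n\ge1$ there is a projection DPP $\cS$ with $n$ points such that every partition $\cB$ into at most $k$ strata admits a function $f$ with
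\[
\var[\cT_{\cB}(f)]\ge\frac{n}{k-n+1}\,\var[\cS(f)]>0 .
\]
\end{enumerate}
\end{theorem}

The partition depends only on $\rho$ and $\rho_2$. For a vector-valued integrand, such as a gradient, part (i) orders the two covariance matrices. Taking $k=2n$ transfers all the variance and RMSE bounds of~\cite{TGG} to stratified samplers.

\begin{remark}\label{rem:arbitrary}
The proof also applies to an arbitrary sampler of fixed size $n$. Its variance is $\frac12\iint(f(x)-f(y))^2\,\gamma(\d x,\d y)$, where $\gamma$ is now a signed measure. Part (i) remains true if $\var[\cS(f)]$ is replaced by the same integral against the positive part $\gamma_+$. Thus a large gain over stratification requires positive correlations, which cancel most of the contribution of the negative ones.
\end{remark}

\subsection{Partitions from Markov kernels}\label{sec:partition}

Let $\rho$ be a finite nonzero measure on $\X$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho)$. A \emph{reversible Markov kernel} is a symmetric function $q\ge0$ with $\int q(x,y)\rho(\d y)=1$ for almost every $x$. Let $Q$ be its integral operator. Its Dirichlet form is
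\[
\cE(f):=\langle f,(I-Q)f\rangle=\frac12\iint(f(x)-f(y))^2q(x,y)\,\rho(\d x)\rho(\d y).
\]
We set
\[
\nu(A):=\int_A\int_\X q(x,y)^2\,\rho(\d y)\rho(\d x),\qquad H:=\nu(\X)=\|Q\|_{\mathrm{HS}}^2\ge1 .
\]
For a partition $\cP$, let $E_{\cP}f$ be the function obtained by averaging $f$ over each cell.

\begin{theorem}\label{thm:partition}
Suppose $H<\infty$, and let $0<\eps\le1$. There is a partition $\cP$ of $\X$ such that
\begin{equation}\label{eq:deficiency}
\sum_{A\in\cP}\big(1-\nu(A)\big)_+\le\eps H
\end{equation}
and, with $C_0=3\cdot10^5$,
\begin{equation}\label{eq:poincare}
\|f-E_{\cP}f\|^2\le\frac{C_0}{\eps}\,\cE(f)\qquad\text{for every } f\in L^2(\rho).
\end{equation}
In particular, $\cP$ has at most $(1+\eps)H$ cells.
\end{theorem}

The leading term $H$ in the number of cells cannot be lowered. If $Q$ is itself the averaging operator of a partition, then $H$ is the number of its cells, and \eqref{eq:poincare} forces $\cP$ to refine it.

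\begin{remark}
Let $\Pi$ be any orthogonal projection of rank $n$ on $L^2(\mu)$, with kernel $\K$. Put $\rho=\K(x,x)\mu$ and $q=|\K(x,y)|^2/(\K(x,x)\K(y,y))$. Then $H\le n$. For bounded $f$ we have $\cE(f)=\frac12\|[\Pi,\mathrm M_f]\|_{\mathrm{HS}}^2$, where $\mathrm M_f$ is multiplication by $f$. This is the quantity estimated in~\cite{TGG}. Theorem~\ref{thm:partition} says that the functions which nearly commute with $\Pi$ are all nearly constant on the cells of one partition with at most $(1+\eps)n$ cells.
\end{remark}

\subsection{Applications to rates and kernel design}\label{sec:applications}

\paragraph{Minimax rates.}
For $\cF\subset L^2(\mu)$, consider the worst-case RMSE of \eqref{eq:HT} over $\cF$. Let $e_n^{\mathrm{rep}}(\cF)$ be its infimum over repulsive samplers of expected size at most $n$, with arbitrary $p>0$. Define $e_n^{\mathrm{dpp}}(\cF)$ by restricting to Hermitian DPPs. Define $e_n^{\mathrm{str}}(\cF)$ by restricting further to independent points whose laws are carried by disjoint sets.

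\begin{corollary}\label{cor:minimax}
There is a universal integer $C_1$ such that, for every $\mu$, $\cF$ and integer $n\ge1$,
\[
e^{\mathrm{str}}_{C_1n}(\cF)\le e_n^{\mathrm{rep}}(\cF)\le e_n^{\mathrm{dpp}}(\cF)\le e_n^{\mathrm{str}}(\cF).
\]
\end{corollary}

\paragraph{Saturation.}
Suppose that $\mu$ is carried by the unit ball of $\R^d$ and that, for some $m,\Lambda>0$,
\begin{equation}\label{eq:frostman}
\mu(\{x:|x-z|\le r\})\le\Lambda r^m\qquad(z\in\R^d,\ r>0).
\end{equation}
This holds for a bounded density on a compact $m$-dimensional submanifold.

\begin{corollary}\label{cor:saturation}
Assume \eqref{eq:frostman}. Let $f_0=1$, and let $f_1,\dots,f_d$ be the coordinate functions. For every repulsive sampler of expected size $n$ and intensity $p\mu$ with $p>0$,
\[
\sum_{\ell=0}^d\var[\widehat{\mathcal L}(f_\ell)]\ge\frac{c}{n}\,(10\Lambda n)^{-2/m},
\]
where $c>0$ is universal.
\end{corollary}

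Hence no Hermitian kernel improves the exponent of~\cite{LB,Kor}. For smoothness $s>1$, the rate $n^{-1/2-s/m}$ requires a different estimator or a sampler that is not repulsive.

\paragraph{Designing a sampler for a given dataset.}
Let $\X$ be finite, and prescribe inclusion probabilities $\rho_x\in(0,1]$ with integer sum $n$. Let $\mathcal C$ be the polytope of symmetric matrices $(c_{xy})$ with $0\le c_{xy}\le\rho_x\rho_y$ and $\sum_yc_{xy}=\rho_x$. For a bounded class $\cF$, put
\[
v(\cF):=\min_{c\in\mathcal C}\ \sup_{f\in\cF}\ \frac12\sum_{x,y}c_{xy}(f(x)-f(y))^2 .
\]
This is a linear program if $\cF$ is finite, and a semidefinite program if $\cF$ is the unit ball of a reproducing kernel Hilbert space.

\begin{corollary}\label{cor:design}
Every repulsive sampler of fixed size with these inclusion probabilities has $\sup_{\cF}\var[\cS(f)]\ge v(\cF)$. From a minimizer $c$ one can compute a partition $\cB$ into at most $2n$ strata with $\sup_{\cF}\var[\cT_{\cB}(f)]\le Cv(\cF)$.
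\end{corollary}

\paragraph{PAC guarantees.}
Take $k=\lceil C_1n\rceil$ in Theorem~\ref{thm:main}. The summands of $\cT_{\cB}(f)$ are independent, and the random ones have weight at most $4$. Bernstein's inequality gives
\[
\mathbb P\Big(\big|\cT_{\cB}(f)-\textstyle\int f\,\d\rho\big|\ge t\Big)
\le2\exp\Big(-\dfrac{t^2}{2\var[\cS(f)]+6\|f\|_\infty t}\Big).
\]
Tail bounds of this type underlie the determinantal coreset guarantees of~\cite{BGST}.

\subsection{Non-Hermitian kernels}\label{sec:nonhermitian}

\begin{theorem}\label{thm:nonhermitian}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\cS$ be any sampler of fixed size $n$ with nonatomic intensity $\rho$. Let $\cF\subset L^2(\rho)$ be relatively compact, and let $\eta>0$. There is a DPP $\cS'$ with exactly $n$ points, intensity $\rho$, and a bounded real kernel of finite rank, such that
\[
\big|\var[\cS'(f)]^{1/2}-\var[\cS(f)]^{1/2}\big|\le\eta\qquad\text{for every } f\in\cF.
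\]
\item[(ii)] Assume \eqref{eq:frostman}. If a DPP has exactly $n$ points, intensity $n\mu$, and kernel $\sum_{a=1}^R\phi_a(x)\psi_a(y)$ with respect to $\mu$, then
\[
\E\Big|\frac1n\sum_{i=1}^nX_i-\int x\,\mu(\d x)\Big|^2\ge\frac1{2n^2}\,(16\Lambda R^2)^{-2/m}.
\]
\end{enumerate}
\end{theorem}

For example, divide $[0,1]^m$ into $n/2$ equal cubes, and take in each a uniform point and its reflection through the centre. This rule of Haber~\cite{Haber2} has RMSE $O(n^{-1/2-2/m})$ on the unit ball of $C^2$. By part (i), so does the unweighted average over a suitable DPP. By Corollary~\ref{cor:saturation}, no Hermitian DPP does.

\begin{remark}
Some asymmetry is harmless to the comparison. On a finite set, suppose $\K$ is real and its symmetric part $\K^{\mathrm s}$ satisfies $0\preceq\K^{\mathrm s}\preceq I$. Since $\K_{xy}\K_{yx}\le(\K^{\mathrm s}_{xy})^2$, passing from $\K$ to $\K^{\mathrm s}$ cannot increase the variance of a nonnegative function. Theorem~\ref{thm:main}(i), with $k\ge n+3$, therefore extends to such kernels for nonnegative integrands.
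\end{remark}

\section{Computational costs}\label{sec:cost}

Let $\X$ have $N$ points. We count exact real operations, and treat symmetric diagonalization and the solution of a monotone scalar equation as subroutines.

The proof of Theorem~\ref{thm:partition} is a deterministic algorithm. It diagonalizes $Q$ once and keeps $D\le4H$ eigenvectors. It then makes $O(N^2/\eps)$ local moves (Lemma~\ref{lem:stable}). Finding a move requires one diagonalization of order $D$, one scalar equation, and $O(N^2D)$ further operations. In Theorem~\ref{thm:main} we have $D=O(n)$ and $\eps\ge1/(12n)$, so the preprocessing is polynomial in $N$ and $n$. These are worst-case bounds, and we make no claim about practical running times.

Once the strata are known, alias tables for all of them take $O(N)$ operations to build. Every minibatch then costs $O(k)$, and its points can be drawn in parallel. For comparison, the repeated sampler for projection DPPs in~\cite{BTA} has expected cost $O(n^3\log n)$ per minibatch.

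\section{Main ideas and key proof ingredients}\label{sec:ideas}

For a repulsive sampler of fixed size, $\gamma$ has a density $q$ with respect to $\rho\otimes\rho$. This density is a reversible Markov kernel, and its Dirichlet form is the variance. The positivity of $\rho_2$ gives $q\le1$, hence $\nu\le\rho$ and $H\le n$. Nothing else about the sampler is used. Theorem~\ref{thm:main} follows from Theorem~\ref{thm:partition} by cutting the heavy cells into pieces of bounded mass. Inequality \eqref{eq:deficiency} keeps the number of pieces close to $n$.

In \eqref{eq:poincare}, only the eigenfunctions of $Q$ with eigenvalue above $1/2$ matter, and there are $O(H)$ of them. After normalization they embed $\X$ in a Euclidean space. We must then cluster the embedded points so that the within-cluster scatter matrix $M$ has bounded \emph{operator norm}. Ordinary $k$-means would control only its trace. We instead run a local search on
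\[
\tau\cdot(\text{number of cells})+\beta u-\log\det(uI-M).
\]
The use of a barrier to control a matrix goes back to Batson, Spielman and Srivastava~\cite{BSS}. See~\cite{ALO} for its interpretation as a regularizer, and~\cite{LZ} for its combination with local search. For moves of small total cost, our objective behaves like facility location in the metric $W=(uI-M)^{-1}$. In this metric the total energy of the embedding is $\tr W=\beta$, and we take $\beta$ of order $\eps H$.

Two facts hold when the search stops. First, it does not pay to open a cell. This bounds the distance from each point to its centroid in terms of the local energy and of $\nu$, and yields $u=O(1/\eps)$.

Second, it does not pay to close a cell. A cell with little energy and $\nu(A)<1$ then carries a Lipschitz bump function whose norm is bounded below. Such bumps are familiar from higher-order Cheeger inequalities~\cite{LOT}. Their energies add up to $O(\beta)$, so most are almost invariant under $Q$. But a cell that supports an almost invariant function has $\nu(A)$ at least nearly one. This gives \eqref{eq:deficiency}, with the exact leading term in the number of cells.

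\appendix

\section{Background}\label{app:background}

Let $\cS$ be repulsive or of fixed size. Expanding the square gives, for $f\in L^2(\rho)$,
\[
\var[\cS(f)]=\int f^2\,\d\rho-\iint f(x)f(y)\,\gamma(\d x,\d y).
\]
For a symmetric function $q$ with $0\le q\le1$, define $s(x):=\int q(x,y)\rho(\d y)$ and
\[
\cV_q(f):=\frac12\iint(f(x)-f(y))^2q(x,y)\,\rho(\d x)\rho(\d y)+\int(1-s)_+f^2\,\d\rho .
\]

\paragraph{Repulsive samplers.}
Here $0\le\gamma\le\rho\otimes\rho$, so $\gamma=q\,\rho\otimes\rho$ with $0\le q\le1$ and $s\le1$. Hence $\var[\cS(f)]=\cV_q(f)$. If $f\in L^1(\rho)\setminus L^2(\rho)$, the variance is infinite, because the off-diagonal part of $\cS(f)^2$ is integrable and the diagonal part is not.

\paragraph{Samplers of fixed size.}
Here $\rho_2(A\times\X)=(n-1)\rho(A)$, so both marginals of $\gamma$ equal $\rho$. This gives the Sen--Yates--Grundy formula quoted in Remark~\ref{rem:arbitrary}. Since $\gamma\le\rho\otimes\rho$, we have $\gamma_+=q\,\rho\otimes\rho$ with $0\le q\le1$ and $s\ge1$. If the sampler is also repulsive, then $s=1$.

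\paragraph{Hermitian DPPs.}
With respect to the reference measure, $\gamma$ has density $|\K(x,y)|^2\ge0$. Its marginal has density $\sum_j\lambda_j^2|\phi_j(x)|^2\le\K(x,x)$. So the process is repulsive.

\paragraph{Stratified samplers.}
By independence,
\begin{equation}\label{eq:stratvar}
\var[\cT_{\cB}(f)]=\sum_{B\in\cB}\rho(B)\int_B(f-E_{\cB}f)^2\,\d\rho .
\end{equation}
If $\rho=p\mu$, the points $Y_B$ have intensity $p\mu/\rho(B)$ on $B$. Thus $\cT_{\cB}(f/p)$ is the estimator \eqref{eq:HT} for these points.

\section{Proofs from Subsection~\ref{sec:main}}\label{app:main}

We use Theorem~\ref{thm:partition}, which is proved independently in Appendix~\ref{app:partition}.

\begin{lemma}\label{lem:split}
Let $\theta>0$. Every set $A$ can be divided into at most $\max\{1,\rho(A)/\theta\}$ pieces, each of which is a single point or has measure at most $4\theta$.
\end{lemma}

\begin{proof}
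Make each point of mass at least $2\theta$ a piece. Let $j$ be the number of these points, and let $A'$ be the rest of $A$. As long as the remaining part of $A'$ has measure greater than $4\theta$, cut from it a piece with measure in $[\theta,3\theta]$. This is possible because its atoms have mass less than $2\theta$. What is left at the end is the last piece.

If $\rho(A')\ge\theta$, every piece has measure at least $\theta$, and the bound follows. Otherwise there are at most $j+1\le\max\{1,2j\}$ pieces, and $2j\le\rho(A)/\theta$.
\end{proof}

\begin{proposition}\label{prop:kernel}
Let $\rho(\X)=n\ge1$, let $q$ be symmetric with $0\le q\le1$, and let $k$ be an integer. Assume either
\begin{enumerate}
\item[(a)] $s\ge1$ almost everywhere and $k\ge n$, or
\item[(b)] $s\le1$ almost everywhere and $k\ge n+3$.
\end{enumerate}
Then there is a partition $\cB$ into at most $k$ strata, each a single point or of measure at most $4$, such that
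\[
\var[\cT_{\cB}(f)]\le192\,C_0\,\frac{n}{k-n+1}\,\cV_q(f)\qquad\text{for every }f\in L^2(\rho).
\]
\end{proposition}

\begin{proof}
Put $t=0$ in case (a) and $t=3$ in case (b). We first show that for each $\eps\in(0,1]$ there is a partition $\cP$ with
\begin{equation}\label{eq:intermediate}
\sum_{A\in\cP}(1-\rho(A))_+\le\eps(n+t)+t,\qquad \|f-E_{\cP}f\|^2\le\frac{C_0}{\eps}\,\cV_q(f).
\end{equation}

In case (a), let $\rho'=s\rho$ and $q'(x,y)=q(x,y)/(s(x)s(y))$. Then $q'$ is a reversible Markov kernel for $\rho'$, with Dirichlet form $\cV_q$. Since $1\le s\le n$, the two $L^2$ spaces coincide. Since $q\le1$,
\[
\nu'(\d x)=\frac{\rho(\d x)}{s(x)}\int\frac{q(x,y)^2}{s(y)}\,\rho(\d y)\le\rho(\d x).
\]
Apply Theorem~\ref{thm:partition} to $(\rho',q')$. The distance from $f$ to the functions constant on cells is no larger in $L^2(\rho)$ than in $L^2(\rho')$. This proves \eqref{eq:intermediate}.

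In case (b), let $h=1-s$ and $r(x,y)=h(x)h(y)/\int h\,\d\rho$, with $r=0$ if $h=0$ almost everywhere. The operator $R$ with kernel $r$ is positive semidefinite and has trace at most one. The function $q'=q+r$ is a reversible Markov kernel for $\rho$, and its Dirichlet form is $\cV_q(f)-\langle f,Rf\rangle\le\cV_q(f)$. Let $Q$ be the operator with kernel $q$, so that $\|Q\|\le1$. As $\int q(x,y)^2\rho(\d y)\le1$, we have $\nu'\le\rho+\nu''$, where $\nu''$ is a measure of total mass
\[
\iint(2qr+r^2)\,\d\rho\,\d\rho=2\tr(QR)+\tr R^2\le3 .
\]
Theorem~\ref{thm:partition} for $q'$ again gives \eqref{eq:intermediate}.

Now set
\[
\Delta:=k+1-n-t\ge1,\qquad \eps:=\min\Big\{1,\frac{\Delta}{3(n+t)}\Big\},\qquad \theta:=\frac{n}{n+\Delta/3}\le1 .
\]
Obtain $\cB$ by applying Lemma~\ref{lem:split} to each cell of $\cP$. Then
\[
|\cB|\le\sum_{A\in\cP}\Big(\frac{\rho(A)}{\theta}+(1-\rho(A))_+\Big)\le n+\frac{2\Delta}{3}+t<k+1 .
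\]
Single points contribute nothing to \eqref{eq:stratvar}, and $\cB$ refines $\cP$. Therefore
\[
\var[\cT_{\cB}(f)]\le4\theta\,\|f-E_{\cP}f\|^2\le\frac{4C_0\theta}{\eps}\,\cV_q(f)\le\frac{12\,C_0(n+t)}{\Delta}\,\cV_q(f).
\]
Finally, $n+t\le4n$ and $\Delta\ge(k-n+1)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) and Remark~\ref{rem:arbitrary} follow from Proposition~\ref{prop:kernel} and Appendix~\ref{app:background}, with $C=192\,C_0$.

For part (ii), take the projection onto any $n$ characters of $\mathbb Z/(k+1)\mathbb Z$. Every point has inclusion probability $\pi=n/(k+1)<1$. A partition into at most $k$ strata has a stratum $B$ containing two distinct points $a,b$. Let $f=\mathbf 1_a-\mathbf 1_b$. By \eqref{eq:stratvar},
\[
\var[\cT_{\cB}(f)]=2\pi\rho(B)\ge4\pi^2 .
\]
On the other hand, $\cS(f)$ is the difference of two negatively correlated Bernoulli variables of mean $\pi$. Its variance lies between $2\pi(1-\pi)$ and $4\pi(1-\pi)$. The ratio is thus at least $\pi/(1-\pi)=n/(k-n+1)$.
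\end{proof}

\section{Proofs from Subsection~\ref{sec:partition}}\label{app:partition}

\subsection{The spectral embedding}

Until Subsection~\ref{app:limit}, $\X$ has $N$ points with masses $\rho_x>0$. We prove Theorem~\ref{thm:partition} in this case with the constant $2.5\cdot10^5$. Both conclusions add up over the connected components of the graph $\{q_{xy}>0\}$, so we assume that this graph is connected. The eigenvalue $1$ of $Q$ is then simple. Note that $H=\tr Q^2\le N$.

Let $\phi_1,\dots,\phi_D$ be an orthonormal eigenbasis for the eigenvalues $\lambda_j\in(1/2,1)$ of $Q$. Then $D\le4H$. If $D=0$, the partition with one cell works, so assume $D\ge1$. Define
\[
F(x):=\big(\phi_j(x)/\sqrt{1-\lambda_j}\,\big)_{j\le D}\in\R^D .
\]
Since $\cE(v\cdot F)=|v|^2$ for $v\in\R^D$,
\begin{equation}\label{eq:isotropy}
\frac12\sum_{x,y}\rho_x\rho_yq_{xy}\,(F(x)-F(y))(F(x)-F(y))^\top=I .
\end{equation}
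The \emph{scatter matrix} of a partition $\cP$ is
\[
M:=\sum_x\rho_x\,\big(F(x)-E_{\cP}F(x)\big)\big(F(x)-E_{\cP}F(x)\big)^\top .
\]

\begin{lemma}\label{lem:low}
If $M\preceq uI$, then $\|f-E_{\cP}f\|^2\le(u+2)\,\cE(f)$ for every $f$.
\end{lemma}

\begin{proof}
Write $f=c+v\cdot F+g$, where $c$ is constant and $g$ lies in the spectral subspace of the eigenvalues at most $1/2$. Then $\cE(f)=|v|^2+\cE(g)$ and $\|g\|^2\le2\cE(g)$. Hence
\[
\|f-E_{\cP}f\|\le(v^\top Mv)^{1/2}+\|g\|\le\sqrt u\,|v|+\sqrt{2\cE(g)} ,
\]
and Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Local search}

Fix
\[
\tau:=0.045,\qquad\beta:=\frac{\eps H}{60000},\qquad\delta:=\frac{\beta}{250N}.
\]
As $\delta\le10^{-3}$, we have
\begin{equation}\label{eq:numbers}
e^{\tau+\delta}\le1.05,\qquad e^{\delta}\le1+2\delta,\qquad e^{-\tau+\delta}\le1/1.04 .
\end{equation}
For a partition $\cP$ with cells $A_i$ and scatter matrix $M$, let
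\[
J(\cP):=\tau|\cP|+\min_{u>\|M\|}\big\{\beta u-\log\det(uI-M)\big\}.
\]
The function of $u$ is strictly convex and tends to infinity at both ends of its domain. From now on $u$ is its minimizer and $W:=(uI-M)^{-1}$, so that $\tr W=\beta$.

Put $Z_x:=W^{1/2}F(x)$, and let $z_i$ be the $\rho$-weighted centroid of $(Z_x)_{x\in A_i}$. For $x\in A_i$ define
\[
a_x:=|Z_x-z_i|,\qquad b_x:=\min_{j\ne i}|Z_x-z_j|,
\]
with $b_x=\infty$ if there is only one cell. Write $\Phi(A):=\sum_{x\in A}\rho_xa_x^2$. From the definition of $W$ and from \eqref{eq:isotropy},
\begin{equation}\label{eq:traces}
\Phi(\X)=\tr(WM)=\beta u-D,\qquad\frac12\sum_{x,y}\rho_x\rho_yq_{xy}|Z_x-Z_y|^2=\beta .
\end{equation}

A \emph{move} reassigns a set $B$ of points, and gives each $y\in B$ a target $t_y\in\R^D$. There are three kinds, each with a sign $\sigma$.
\begin{itemize}
\item \emph{Transfer} ($\sigma=0$). One point joins the cell of the nearest centroid other than its own. That centroid is its target.
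\item \emph{Closing} ($\sigma=-1$). All the points of one cell are transferred in this way.
\item \emph{Opening} ($\sigma=1$). For $x\in\X$, list the set $U_x:=\{y:2|Z_y-Z_x|^2\le a_y^2\}$ in a fixed order, starting with $x$. A nonempty initial segment of the list becomes a new cell. All its points have target $Z_x$.
\end{itemize}
The first two kinds require at least two cells. Empty cells are discarded, so the number of cells after a move is at most $|\cP|+\sigma$. The old and new costs of a move are
\[
\alpha:=\Phi(B),\qquad\alpha':=\sum_{y\in B}\rho_y|Z_y-t_y|^2 .
\]
We call $\cP$ \emph{stable} if every move satisfies
\begin{equation}\label{eq:stable}
(1+\alpha)(1-\alpha')\le e^{\sigma\tau+\delta}.
\end{equation}

\begin{lemma}\label{lem:stable}
A move that violates \eqref{eq:stable} lowers $J$ by more than $\delta$. Starting from the partition into single points, a stable partition is reached after $O(N^2/\eps)$ such moves.
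\end{lemma}

\begin{proof}
A violating move has $\alpha'<1$. Let $M'$ be the new scatter matrix. With $z(y)$ the old centroid of $y$, put
\[
Y:=\sum_{y\in B}\rho_y(Z_y-z(y))(Z_y-z(y))^\top,\qquad
Y':=\sum_{y\in B}\rho_y(Z_y-t_y)(Z_y-t_y)^\top .
\]
These matrices are positive semidefinite, with traces $\alpha$ and $\alpha'$. In the positive semidefinite order, the scatter of a cell about its centroid is at most its scatter about any other point. Using the old centroids, and $Z_x$ for a newly opened cell, we get
\[
W^{1/2}(uI-M')W^{1/2}\succeq I+Y-Y'\succ0 .
\]
In particular $u>\|M'\|$. The matrix $\widetilde Y:=(I-Y')^{-1/2}Y(I-Y')^{-1/2}$ is positive semidefinite and has trace at least $\alpha$. Therefore
\[
\det(I+Y-Y')=\det(I-Y')\det(I+\widetilde Y)\ge(1-\alpha')(1+\alpha).
\]
Using the old value of $u$ in the definition of $J$ for the new partition $\cP'$ gives
\[
J(\cP')-J(\cP)\le\sigma\tau-\log\big[(1+\alpha)(1-\alpha')\big]<-\delta .
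\]

Every partition has $J\ge J_0:=\min_{u>0}(\beta u-D\log u)$, and the initial one has $J=J_0+\tau N$. So there are at most $\tau N/\delta=O(N^2/\eps)$ moves.
\end{proof}

\subsection{Properties of a stable partition}

Fix a stable partition. Put $\kappa:=\sqrt{1.06}$ and $V:=\{x:a_x>\kappa b_x\}$. Thus $V$ consists of the points that are noticeably closer to another centroid than to their own.

\begin{lemma}\label{lem:basic}
We have $\Phi(V)\le\beta$. Moreover, for every $x$,
\begin{equation}\label{eq:gain}
\sum_y\rho_y\big(a_y^2-2|Z_y-Z_x|^2\big)_+\le0.05 .
\end{equation}
\end{lemma}

\begin{proof}
Opening the cell $\{x\}$ has $\alpha'=0$. By \eqref{eq:stable} and \eqref{eq:numbers}, $\rho_xa_x^2\le0.05$ for every $x$.

For the transfer of $x$, \eqref{eq:stable} gives
\[
\alpha\le(1+\alpha)\alpha'+2\delta\le1.05\,\alpha'+2\delta .
\]
If $x\in V$, then $\alpha'<\alpha/1.06$, and so $\alpha\le212\,\delta$. Summing over $V$ gives $\Phi(V)\le212N\delta\le\beta$.

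Every initial segment of $U_x$ has $\alpha'\le\alpha/2$. Hence $(1+\alpha)(1-\alpha/2)\le1.05$, that is, $\alpha(1-\alpha)\le0.1$. This excludes $\alpha\in[0.15,0.2]$. Adding one point to the segment raises $\alpha$ by at most $0.05$, so $\alpha$ cannot cross this interval. Thus $\alpha<0.15$ for the whole of $U_x$. For that move, \eqref{eq:stable} gives
\[
\alpha\le0.05+(1+\alpha)\alpha'\le0.05+2\alpha',
\]
which is \eqref{eq:gain}.
\end{proof}

Define the local energies
\[
e_x:=\rho_x\sum_y\rho_yq_{xy}|Z_x-Z_y|^2+\rho_xa_x^2\,\mathbf 1_V(x),\qquad e(A):=\sum_{x\in A}e_x .
\]
By \eqref{eq:traces} and Lemma~\ref{lem:basic}, $e(\X)\le3\beta$.

\begin{lemma}\label{lem:cost}
For every $A\subset\X$,
\[
\Phi(A)^{1/2}\le3\,e(A)^{1/2}+\tfrac14\,\nu(A)^{1/2}.
\]
\end{lemma}

\begin{proof}
By Minkowski's inequality it suffices to treat $A=\{x\}$. The case $x\in V$ is immediate. Let $x\notin V$, and put $r:=\min\{a_x,b_x\}$ and $d_y:=|Z_y-Z_x|$. Then $a_x\le\kappa r$.

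Every centroid is at distance at least $r$ from $Z_x$, so $a_y\ge r-d_y$. If $d_y\le2r/5$, it follows that
\[
a_y^2-2d_y^2\ge r^2-2rd_y-d_y^2\ge r\big(r-\tfrac52d_y\big)\ge\big(r-\tfrac52d_y\big)^2 .
\]
By \eqref{eq:gain}, $\sum_y\rho_y(r-\frac52d_y)_+^2\le0.05$.

Average the inequality $r\le\frac52d_y+(r-\frac52d_y)_+$ against the probability weights $\rho_yq_{xy}$. Cauchy--Schwarz gives
\[
r\le\frac52\Big(\sum_y\rho_yq_{xy}d_y^2\Big)^{1/2}+\Big(0.05\sum_y\rho_yq_{xy}^2\Big)^{1/2}.
\]
Multiply by $\kappa\sqrt{\rho_x}$, and use $\frac52\kappa\le3$ and $\kappa\sqrt{0.05}\le\frac14$.
\end{proof}

\begin{lemma}\label{lem:count}
We have $\sum_i(1-\nu(A_i))_+\le50400\,\beta$.
\end{lemma}

\begin{proof}
If there is one cell, the sum vanishes because $H\ge1$. Assume there are at least two.

\medskip\noindent\textbf{Bump functions.}
For $z\in\R^D$ and $x\in\X$, set
\[
G_i(z):=\Big(\min_{j\ne i}|z-z_j|-\kappa|z-z_i|\Big)_+,\qquad g_i(x):=G_i(Z_x)\,\mathbf 1_{A_i}(x).
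\]
Each $G_i$ is $(1+\kappa)$-Lipschitz. At any $z$ at most one of them is nonzero, since $G_i(z)>0$ forces $z_i$ to be the unique nearest centroid. For each pair $x,y$, at most two of the differences $G_i(Z_x)-G_i(Z_y)$ are therefore nonzero. By \eqref{eq:traces},
\[
\sum_i\cE(G_i\circ Z)\le2(1+\kappa)^2\beta\le9\beta .
\]
If $x\notin A_i$, then $G_i(Z_x)\le(a_x-\kappa b_x)_+\le a_x\mathbf 1_V(x)$. Hence $\sum_i\|G_i\circ Z-g_i\|^2\le\Phi(V)\le\beta$. Since $\cE(h)\le2\|h\|^2$ for every $h$, we conclude that
\begin{equation}\label{eq:bumpenergy}
\sum_i\cE(g_i)\le2\cdot9\beta+4\beta=22\beta .
\end{equation}

\medskip\noindent\textbf{Norms of the bumps.}
Call $A_i$ \emph{light} if $e(A_i)\le1/3600$ and $\nu(A_i)<1$. For such a cell, Lemma~\ref{lem:cost} gives $\alpha:=\Phi(A_i)\le0.3^2=0.09$. Closing the cell has new cost $\alpha'=\sum_{x\in A_i}\rho_xb_x^2$. By \eqref{eq:stable} and \eqref{eq:numbers},
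\[
\alpha'-\kappa^2\alpha\ge1-\frac{1}{1.04\,(1+\alpha)}-1.06\,\alpha\ge0.022 .
\]
For the last step, the middle expression decreases in $\alpha$ and exceeds $0.022$ at $\alpha=0.09$. On $A_i$ we have $b_x\le g_i(x)+\kappa a_x$. Since $\kappa^2\alpha\le0.0954$,
\[
\|g_i\|\ge\sqrt{\alpha'}-\kappa\sqrt\alpha
\ge\sqrt{\kappa^2\alpha+0.022}-\sqrt{\kappa^2\alpha}
\ge\sqrt{0.1174}-\sqrt{0.0954}>\frac1{30}.
\]

\medskip\noindent\textbf{Conclusion.}
As $g_i$ is supported in $A_i$, Cauchy--Schwarz on $A_i\times A_i$ gives $\langle g_i,Qg_i\rangle\le\nu(A_i)^{1/2}\|g_i\|^2$. For a light cell this implies
\[
1-\nu(A_i)\le2\big(1-\nu(A_i)^{1/2}\big)\le\frac{2\,\cE(g_i)}{\|g_i\|^2}\le1800\,\cE(g_i).
\]
By \eqref{eq:bumpenergy}, the light cells contribute at most $39600\,\beta$ to the sum. At most $3600\,e(\X)\le10800\,\beta$ cells have $e(A_i)>1/3600$, and each contributes at most one. The remaining cells have $\nu(A_i)\ge1$ and contribute nothing.
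\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition} for finite $\X$]
Take a stable partition. Lemma~\ref{lem:count} gives \eqref{eq:deficiency}. By \eqref{eq:traces} and Lemma~\ref{lem:cost},
\[
\beta u=D+\Phi(\X)\le4H+18\,e(\X)+\frac H8\le\frac{33}8H+54\beta .
\]
Hence $u+2\le56+247500/\eps\le2.5\cdot10^5/\eps$. Since $M\preceq uI$, Lemma~\ref{lem:low} gives \eqref{eq:poincare}.
\end{proof}

\subsection{Passage to general spaces}\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
The operator $Q$ is compact. So $\mathcal N:=\ker(I-Q)$ has finite dimension, and $I-Q\succeq\eta I$ on $\mathcal N^\perp$ for some $\eta>0$.

A function $f$ lies in $\mathcal N$ exactly when $f(x)=f(y)$ for $q\,\rho\otimes\rho$-almost every $(x,y)$. In that case the indicator of $f^{-1}(B)$ lies in $\mathcal N$ for every Borel set $B\subset\R$. By finite dimensionality, each $f\in\mathcal N$ takes finitely many values. We can therefore choose successively finer finite partitions $\mathcal G_\ell$ which generate the Borel sets, and whose averaging operators $E_\ell$ fix $\mathcal N$ pointwise.

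By compactness, $Q_\ell:=E_\ell QE_\ell$ converges to $Q$ in norm. The self-adjoint operator $Q-Q_\ell$ vanishes on $\mathcal N$. Fix $\ell$ with $\|Q-Q_\ell\|\le\eta/5$. Then
\[
I-Q_\ell\preceq\tfrac65\,(I-Q).
\]

The kernel of $Q_\ell$ is obtained by averaging $q$ over products of cells. It is a reversible Markov kernel on the finite set of cells of $\mathcal G_\ell$ of positive measure. Apply the finite case to it, and regard the result as a partition $\cP$ of $\X$. By Jensen's inequality, $\nu_\ell(A)\le\nu(A)$ for every union $A$ of cells of $\mathcal G_\ell$. So \eqref{eq:deficiency} for $\nu_\ell$ implies \eqref{eq:deficiency} for $\nu$. Finally,
\begin{align*}
\|f-E_{\cP}f\|^2&=\|f-E_\ell f\|^2+\|E_\ell f-E_{\cP}f\|^2\\
&\le\frac{2.5\cdot10^5}{\eps}\Big(\|f-E_\ell f\|^2+\langle E_\ell f,(I-Q_\ell)E_\ell f\rangle\Big)\\
&=\frac{2.5\cdot10^5}{\eps}\,\langle f,(I-Q_\ell)f\rangle\le\frac{C_0}{\eps}\,\cE(f).
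\end{align*}
The bound on the number of cells follows by summing $1\le\nu(A)+(1-\nu(A))_+$ over $\cP$.
\end{proof}

\section{Proofs from Subsection~\ref{sec:applications}}\label{app:applications}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Independent points with disjointly supported densities form the projection DPP onto the square roots of those densities. This gives the last inequality. The middle one holds because Hermitian DPPs are repulsive.

For the first, let $C_1=\lceil C\rceil+4$. For a sampler of expected size at most $n$, apply Theorem~\ref{thm:main} with $k=C_1n$. The factor in the theorem is then at most one. So $\var[\cT_{\cB}(f/p)]\le\var[\cS(f/p)]$ whenever the right side is finite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:saturation}]
We may assume that the variances are finite. Apply Theorem~\ref{thm:main} with $k=\lfloor5n\rfloor\ge n+3$, for which the factor is at most $C/4$. Let $G(x):=(1,x)\in\R^{d+1}$. A stratum $B$ contributes to $\sum_\ell\var[\cT_{\cB}(f_\ell/p)]$ the amount
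\[
\int_Bp\,\d\mu\int_B\frac{|G|^2}{p}\,\d\mu-\Big|\int_BG\,\d\mu\Big|^2
\ge\iint_{B\times B}\big(|G(x)||G(y)|-G(x)\cdot G(y)\big)\,\mu(\d x)\mu(\d y),
\]
by Cauchy--Schwarz. Lagrange's identity gives $|G(x)|^2|G(y)|^2-(G(x)\cdot G(y))^2\ge|x-y|^2$. As $|G|^2\le2$, the integrand is at least $|x-y|^2/4$.

By \eqref{eq:frostman}, at least half of the mass of $B$ lies at distance more than $(\mu(B)/2\Lambda)^{1/m}$ from any given point. So $B$ contributes at least $\frac18(2\Lambda)^{-2/m}\mu(B)^{2+2/m}$. By convexity, $\sum_B\mu(B)^{2+2/m}\ge(5n)^{-1-2/m}$. The claim follows with $c=1/(10C)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:design}]
For a repulsive sampler of fixed size, the matrix $c_{xy}=\gamma(\{(x,y)\})$ lies in $\mathcal C$. This proves the lower bound. Given a minimizer $c$, apply Proposition~\ref{prop:kernel}(a) with $q_{xy}=c_{xy}/(\rho_x\rho_y)$ and $k=2n$.
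\end{proof}

\section{Proofs from Subsection~\ref{sec:nonhermitian}}\label{app:nonhermitian}

The next lemma says that choosing one of several disjoint configurations is determinantal. It is a special case of Borodin's theorem on loop-free Markov chains~\cite{Bor}. We include the short proof.

\begin{lemma}\label{lem:cluster}
Let $\omega$ be a random element of a finite set $\Omega$, with probabilities $p_\omega>0$. The random subset $\{1,\dots,n\}\times\{\omega\}$ of $\{1,\dots,n\}\times\Omega$ is a DPP, with matrix
\[
\mathsf K_{(i,\omega),(j,\omega')}=p_{\omega'}-\mathbf 1\{i<j,\ \omega=\omega'\}.
\]
\end{lemma}

\begin{proof}
Write $\mathsf K=\mathbf 1p^\top-\mathsf N$. Let $g$ be a vector and $G=\operatorname{diag}(g)$. The matrix $G\mathsf N$ is nilpotent, so the formula for a rank-one update gives
\[
\det(I+G\mathsf K)=1+\sum_{r\ge0}p^\top(G\mathsf N)^rg
=\sum_\omega p_\omega\prod_{i=1}^n\big(1+g_{(i,\omega)}\big).
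\]
Comparing coefficients identifies the principal minors of $\mathsf K$ with the inclusion probabilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonhermitian}(i)]
By compactness there is a finite partition $\cP$ with $\|f-E_{\cP}f\|\le\eta/(2\sqrt n)$ for all $f\in\cF$. Let $\omega=(\omega_1,\dots,\omega_n)$ list the cells containing $X_1,\dots,X_n$. Let $\Omega$ be the set of lists with probability $p_\omega>0$.

Each cell $A$ satisfies $\rho(A)=\sum_{(i,\omega):\,\omega_i=A}p_\omega$. As $\rho$ is nonatomic, we can partition $\X$ into sets $B_{i,\omega}\subset\omega_i$ with $\rho(B_{i,\omega})=p_\omega$. To generate $\cS'$, draw $\omega$, and then draw one point independently from the normalized restriction of $\rho$ to each of $B_{1,\omega},\dots,B_{n,\omega}$.

By Lemma~\ref{lem:cluster}, $\cS'$ is determinantal with respect to $\rho$, with kernel
\[
\K(x,y)=1-p_{\omega}^{-1}\,\mathbf 1\{i<j,\ \omega=\omega'\},\qquad x\in B_{i,\omega},\ y\in B_{j,\omega'} .
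\]
(If two arguments lie in the same set $B_{i,\omega}$, both the correlation function and the determinant vanish.) Since $\K(x,x)=1$, the intensity is $\rho$.

The variables $\cS(E_{\cP}f)$ and $\cS'(E_{\cP}f)$ have the same law. For every $h$, Cauchy--Schwarz bounds both $\E[\cS(h)^2]$ and $\E[\cS'(h)^2]$ by $n\|h\|^2$. Taking $h=f-E_{\cP}f$ shows that the two standard deviations differ by at most $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonhermitian}(ii)]
List the points in uniformly random order. Their joint density is $\det[\K(x_i,x_j)]/n!$, and $X_1$ has law $\mu$. As a function of $x_1$, the determinant lies in the span of the products $\phi_a\psi_b$. So the conditional density of $X_1$ given the other points lies almost surely in a fixed real subspace of $L^1(\mu)$ of dimension at most $R^2$.

Choose an Auerbach basis $(v_j)$ of this subspace, that is, a basis of unit vectors whose coordinate functionals have norm one. Every probability density in the subspace is then at most $w:=\sum_j|v_j|$, and $\int w\,\d\mu\le R^2$.

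Let $Y:=n\int x\,\mu(\d x)-\sum_{i\ge2}X_i$ and $r:=(16\Lambda R^2)^{-1/m}$. By Markov's inequality, $w(X_1)>4R^2$ with probability at most $1/4$. Conditioning on the other points and using \eqref{eq:frostman},
\[
\mathbb P\big(|X_1-Y|\le r,\ w(X_1)\le4R^2\big)\le4R^2\Lambda r^m=\tfrac14 .
\]
Hence $\E|X_1-Y|^2\ge r^2/2$. Dividing by $n^2$ gives the claim.
\end{proof}

\end{document}
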